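# A Short Proof of the Asymptotic Optimality of the DE-CuSum Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Veeravalli proposed the DE-CuSum algorithm for quickest change detection when only a fraction of the pre-change observations may be used. A short proof of its asymptotic minimax optimality is given, for the original metrics and without renewal theory. The proof rests on an explicit formula for the sampling times, which is monotone in the observed log likelihood ratios. The duty cycle is then bounded by Harris's inequality and the law of large numbers, and the extra delay by a geometric series. One case of the original theorem, Pollak's delay with untruncated undershoots, is shown to be false as stated. It is proved under an exponential moment condition that is both necessary and sufficient.

## I. Introduction

In quickest change detection, the density of a sequence of independent observations switches from $f_0$ to $f_1$ at an unknown time. An alarm should follow the switch quickly and should rarely precede it. The two standard minimax formulations are those of Lorden [2] and Pollak [3]. Page's CuSum algorithm [4] is asymptotically optimal for both [2], [5].

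In [1], Banerjee and Veeravalli added a constraint on the fraction of observations used before the change, conditioned on the absence of a false alarm. Their DE-CuSum algorithm sleeps whenever its statistic falls below zero. Their main result, [1, Theorem 5.7], states that it meets the new constraint with the same first-order delay as CuSum.

The proof in [1] cuts the trajectory into sequential probability ratio tests. Three lemmas bound conditional cycle and sleep lengths, using ladder variables and Wald's identities. A fourth compares the statistic with that of CuSum, and a fifth compares starting points. These are combined with the renewal reward theorem and a renewal formula for the mean stopping time.

The later treatments known to us follow the same route. In [6] and [7], the duty cycle analysis is shortened by removing the conditioning from the metric, and the delay analysis, for truncated undershoots, is taken from [1]. The extensions in [8] and [9] also use an unconditioned metric. In [10] the conditioning is kept, and the lemmas of [1] are invoked.

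In this paper we index the algorithm by the observations it takes. The fact that deleting the sleep periods leaves a CuSum process underlies [1] and is explicit in [6] and [9]. What we add are two properties of the sampling times, which make cycles unnecessary.

1. Raising an observed log likelihood ratio can only bring later observations, and the alarm, forward. By Harris's inequality [11], [12], conditioning on no alarm therefore cannot increase the expected number of observations.
2. From any starting point, each undershoot is at most the negative part of a single random walk. After the change, the resulting sleep lengths have geometrically decaying means.

These give the whole theorem for every finite truncation level $h$. For $h=\infty$ they give the false alarm and duty cycle claims. The remaining claim of [1], on Pollak's delay for $h=\infty$, fails when $f_0$ is Laplace and $f_1$ is Gaussian. We prove it for exactly those pairs of densities for which it holds.

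Two related ideas come from the theory of quasi-stationarity. Monotonicity is used in [13] to compare conditioned and unconditioned Markov processes. Drift inequalities and exponential moments of the absorption time, which we use for $h=\infty$, are standard tools there [14], [15]. No result from [13]–[15] is needed below.

Section II recalls the formulation and Section III the algorithm. Section IV contains the analysis and ends with the main theorem and a design rule. Table I lists the notation.

**Table I: Glossary**

| Symbol | Meaning |
|---|---|
| $\mathbb P_n,\ \mathbb E_n$ | law and expectation with the change at time $n\le\infty$ |
| $Z_n$ | $\log\big(f_1(X_n)/f_0(X_n)\big)$ |
| $d_1$ | $D(f_1\Vert f_0)=\mathbb E_1[Z_1]$ |
| $d_0$ | $D(f_0\Vert f_1)=-\mathbb E_\infty[Z_1]$ |
| $\rho$ | $\int\sqrt{f_0f_1}=\mathbb E_1[e^{-Z_1/2}]$ |
| $x^+,\ x^-$ | $\max\{x,0\},\ \max\{-x,0\}$ |
| $\mathbb E[X;A]$ | $\mathbb E[X\,\mathbb I_A]$ |

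## II. The Minimax Formulations

Under $\mathbb P_n$ the variables $X_1,X_2,\dots$ are independent, with density $f_0$ before time $n$ and $f_1$ from time $n$ on. As in [1], we assume throughout that
$$0<d_0<\infty,\qquad 0<d_1<\infty .$$
The two laws are then distinct and mutually absolutely continuous. Hence $\mathbb E_\infty[e^{Z_1}]=1$ and $\rho<1$.

A policy $\Psi$ uses $X_n$ if $M_n=1$ and skips it if $M_n=0$. Let $\mathcal I_n$ consist of $M_1,\dots,M_n$ and the observations used up to time $n$. The choice $M_{n+1}$ is a function of $\mathcal I_n$, and the alarm time $\tau\ge1$ is a stopping time for $\{\mathcal I_n\}$. The metrics of [1] are
$$\mathsf{FAR}(\Psi)=\frac1{\mathbb E_\infty[\tau]},\qquad
\mathsf{PDC}(\Psi)=\limsup_{n\to\infty}\frac1n\,\mathbb E_n\Big[\sum_{k=1}^{n-1}M_k\,\Big|\,\tau\ge n\Big],$$
$$\mathsf{CADD}(\Psi)=\sup_n\mathbb E_n[\tau-n\mid\tau\ge n],\qquad
\mathsf{WADD}(\Psi)=\sup_n\operatorname{ess\,sup}\mathbb E_n[(\tau-n)^+\mid\mathcal I_{n-1}].$$
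The event $\{\tau\ge n\}$ is determined by $\mathcal I_{n-1}$, so $\mathsf{CADD}\le\mathsf{WADD}$. Fix $\alpha\in(0,1)$ and $\beta\in(0,1]$.

**Problem 1.** Minimize $\mathsf{CADD}(\Psi)$ subject to $\mathsf{FAR}(\Psi)\le\alpha$ and $\mathsf{PDC}(\Psi)\le\beta$.

**Problem 2.** Minimize $\mathsf{WADD}(\Psi)$ subject to the same constraints.

The benchmark for both problems uses every observation.

**Algorithm 1 (CuSum, $\Psi_C$ [4]).** Given $D>0$, let $C_0=0$, $C_{n+1}=(C_n+Z_{n+1})^+$ and $\tau_C=\inf\{n\ge1:C_n>D\}$.

## III. The DE-CuSum Algorithm

**Algorithm 2 (DE-CuSum, $\Psi_W$ [1]).** Given $D>0$, $\mu>0$ and $h\in[0,\infty]$, let $W_0=0$, $M_{n+1}=\mathbb I_{\{W_n\ge0\}}$ and
$$W_{n+1}=\begin{cases}\max\{W_n+Z_{n+1},-h\},&W_n\ge0,\\ \min\{W_n+\mu,0\},&W_n<0.\end{cases}$$
The alarm time is $\tau_W=\inf\{n\ge1:W_n>D\}$.

We let the recursion continue after the alarm, so that $\{W_n\}$ and $\{M_n\}$ do not depend on $D$. Conditioning on $\{\tau_W>n\}$ is legitimate, because $\mathbb P_\infty(\tau_W>n)\ge\mathbb P_\infty(Z_1<0)^n>0$.

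## IV. Analysis and Design

For the delay analysis we allow any starting point $W_0=w\le D$. Elsewhere $w=0$. Let $Y_k$ be the log likelihood ratio of the $k$th observation taken. Put $Q_0=w^+$ and
$$Q_k=(Q_{k-1}+Y_k)^+,\qquad U_k=(Q_{k-1}+Y_k)^-,\qquad \sigma=\inf\{k\ge1:Q_k>D\}.$$
Thus $Q$ is the CuSum statistic of the observations taken, and $U_k$ is its undershoot at step $k$.

**Lemma 1.** *The $k$th observation is taken at time*
$$t_k=k+\Big\lceil\frac{w^-}{\mu}\Big\rceil+\sum_{j=1}^{k-1}\Big\lceil\frac{\min\{U_j,h\}}{\mu}\Big\rceil,\tag{1}$$
*and $\tau_W=t_\sigma$, where $t_\infty=\infty$. Moreover:*

*(a) Each $Q_k$ is nondecreasing in $Q_0,Y_1,Y_2,\dots$, and each $t_k$ is nonincreasing in $Y_1,Y_2,\dots$.*

*(b) Under each of $\mathbb P_\infty$ and $\mathbb P_1$, the $Y_k$ are i.i.d. with the law of $Z_1$.*

*Proof.* From a state $x$, the algorithm skips $\lceil x^-/\mu\rceil$ observations and then samples from the state $x^+$. By induction, the $k$th observation is taken from the state $Q_{k-1}$ and leads to the state $\max\{Q_{k-1}+Y_k,-h\}$. This state has positive part $Q_k$ and negative part $\min\{U_k,h\}$, which gives (1). No alarm occurs at a skipped step, so $\tau_W=t_\sigma$.

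Part (a) follows by induction, since $x^+$ is nondecreasing and $x^-$ is nonincreasing. For (b), any event $\{t_k=n,\ (Y_1,\dots,Y_{k-1})\in A\}$ is determined by $X_1,\dots,X_{n-1}$. It is therefore independent of $Z_n$, and on it $Y_k=Z_n$. Now sum over $n$. ∎

### A. The PDC constraint

We use Harris's inequality [11] in the following form [12]: *if $F$ and $G$ are bounded, measurable, coordinatewise nondecreasing functions of finitely many independent real random variables, then $\mathbb E[FG]\ge\mathbb E[F]\,\mathbb E[G]$.*

For $h\in(0,\infty]$ and $0<b<\infty$, define
$$c_b=\min\{1,h/b\}\;\mathbb E_\infty[\min\{-Z_1,b\}],\qquad c(h)=\sup_b c_b .$$
The expectation increases to $d_0$ as $b\to\infty$. Hence $0<c(h)\le d_0$ and $c(\infty)=d_0$.

**Theorem 4.1.** *For all $D>0$, $\mu>0$ and $h\in(0,\infty]$,*
$$\mathsf{PDC}(\Psi_W)\le\frac{\mu}{\mu+c(h)}.$$

*Proof.* Let $N_n=M_1+\dots+M_n$. By Lemma 1,
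$$N_n=\sum_{k\le n}\mathbb I_{\{t_k\le n\}},\qquad\{\tau_W\le n\}=\bigcup_{k\le n}\{Q_k>D,\ t_k\le n\}.$$
So $N_n$ and $\mathbb I_{\{\tau_W\le n\}}$ are nondecreasing functions of $Y_1,\dots,Y_n$, which are independent under $\mathbb P_\infty$. Applying Harris's inequality and passing to the complementary event gives
$$\mathbb E_\infty[N_n\mid\tau_W>n]\le\mathbb E_\infty[N_n].\tag{2}$$
Since $\mathbb P_{n+1}$ and $\mathbb P_\infty$ agree up to time $n$, it follows that $\mathsf{PDC}(\Psi_W)\le\limsup_n\mathbb E_\infty[N_n/n]$.

Fix $b$ with $c_b>0$. We have
$$\min\{U_j,b\}\ge Q_j-Q_{j-1}+\min\{-Y_j,b\}.$$
If $U_j\le b$, this follows from $U_j=Q_j-Q_{j-1}-Y_j$. If $U_j>b$, it follows from $Q_j=0$. Also $\min\{U_j,h\}\ge\min\{1,h/b\}\min\{U_j,b\}$. Substitute both bounds in (1). The $Q$ terms telescope to $Q_{k-1}\ge0$, so
$$t_k\ge k+\frac{\min\{1,h/b\}}{\mu}\sum_{j<k}\min\{-Y_j,b\}.$$

By the strong law, $\liminf_k t_k/k\ge1+c_b/\mu$ almost surely under $\mathbb P_\infty$. Since $t_{N_n}\le n$ and $N_n\to\infty$, we get $\limsup_n N_n/n\le\mu/(\mu+c_b)$. As $N_n/n\le1$, Fatou's lemma gives the same bound for $\limsup_n\mathbb E_\infty[N_n/n]$. Finally, optimize over $b$. ∎

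**Remark 1.** The proof of [1, Theorem 5.1] treats the cycles as i.i.d. after conditioning on no alarm by time $n$. That conditioning, however, favours trajectories with fewer cycles. Inequality (2) shows that the conditioning can only help, so its effect need not be computed.

### B. The CuSum benchmark

The following classical facts are also used in [1]. Their standard proofs are recalled in the appendix.

**Theorem 4.2 (Lorden [2], Lai [5]).**

*(a) $\mathbb E_\infty[\tau_C]\ge e^D$.*

*(b) $\mathsf{CADD}(\Psi_C)=\mathsf{WADD}(\Psi_C)=\mathbb E_1[\tau_C-1]$, and this is at most $(1+o(1))D/d_1$ as $D\to\infty$.*

*(c) As $\alpha\to0$, $\ \inf\{\mathsf{CADD}(\Psi):\mathsf{FAR}(\Psi)\le\alpha\}\ge(1+o(1))|\log\alpha|/d_1$.*

### C. FAR of the DE-CuSum algorithm

**Theorem 4.3.** *For all $D,\mu,h$, we have $\mathsf{FAR}(\Psi_W)\le\mathsf{FAR}(\Psi_C)\le e^{-D}$.*

*Proof.* By Lemma 1, $\tau_W=t_\sigma\ge\sigma$, and $\sigma$ has the law of $\tau_C$. Apply Theorem 4.2(a). ∎

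### D. CADD and WADD of the DE-CuSum algorithm

Define
$$K=\frac{1+1/\mu}{1-\rho},\qquad R_D=\sup_{n\ge0}\mathbb E_\infty[W_n^-\mid\tau_W>n].$$
The constant $K$ does not depend on $D$, and $R_D\le h$ because $W_n\ge-h$.

**Theorem 4.4.** *For all $D,\mu,h$,*
$$\mathsf{WADD}(\Psi_W)\le\mathsf{WADD}(\Psi_C)+K+h/\mu,\tag{3}$$
$$R_D/\mu\le\mathsf{CADD}(\Psi_W)\le\mathsf{CADD}(\Psi_C)+K+R_D/\mu.\tag{4}$$

*Proof.* Start the algorithm at $w\le D$ under $\mathbb P_1$, and let $g(w)$ be the mean of $\tau_W-1$. By Lemma 1(a), replacing $Q_0$ by $0$ can only increase $\sigma$. Hence $\mathbb E_1[\sigma]\le\mathbb E_1[\tau_C]$.

Let $S_j=Y_1+\dots+Y_j$. Since $Q_{j-1}\ge S_{j-1}$, we have $U_j\le S_j^-$. Since $u\le e^{u/2}$ for all $u$, we also have $\lceil x^-/\mu\rceil\le(1+1/\mu)e^{-x/2}$ for all real $x$. Therefore
$$\mathbb E_1\big[\lceil U_j/\mu\rceil\big]\le(1+1/\mu)\,\mathbb E_1[e^{-S_j/2}]=(1+1/\mu)\rho^j,$$
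and these bounds sum over $j\ge1$ to less than $K-1$. Taking $k=\sigma$ in (1) gives
$$w^-/\mu\le g(w)\le\mathbb E_1[\tau_C-1]+K+w^-/\mu.\tag{5}$$

Now return to $W_0=0$. By the Markov property,
$$\mathbb E_n[(\tau_W-n)^+\mid\mathcal I_{n-1}]=g(W_{n-1})\quad\text{on }\{\tau_W\ge n\},$$
and the left side is zero elsewhere. Insert (5) and use Theorem 4.2(b). The bound $W_{n-1}^-\le h$ gives (3). Averaging over $\{\tau_W\ge n\}$ and taking the supremum over $n$ gives (4). ∎

This completes the analysis for finite $h$. For $h=\infty$ it remains to bound $R_D$. The relevant condition is
$$\mathbb E_\infty[e^{-\theta Z_1}]<\infty\quad\text{for some }\theta>0.\tag{E}$$

**Lemma 2.** *Let $h=\infty$ and $\mu>0$. If (E) holds, there is a finite $D_0$ such that $R_D\le D_0$ for all $D\ge D_0$. If (E) fails, then $R_D=\infty$ for every $D>0$.*

*Proof.* See the appendix. ∎

### E. Asymptotic optimality

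**Theorem 4.5.** *Assume $0<d_0,d_1<\infty$, and set $D=\log(1/\alpha)$ in (i), (iii) and (iv).*

*(i) For all $h\in[0,\infty]$ and $\mu>0$, $\ \mathsf{FAR}(\Psi_W)\le\mathsf{FAR}(\Psi_C)\le\alpha$.*

*(ii) For $h\in(0,\infty]$ and $\beta\in(0,1]$, any $\mu>0$ with $(1-\beta)\mu\le\beta c(h)$ gives $\mathsf{PDC}(\Psi_W)\le\beta$ for every $D$.*

*(iii) For fixed $\mu>0$ and $h<\infty$, as $\alpha\to0$,*
$$\mathsf{CADD}(\Psi_W)\sim\mathsf{WADD}(\Psi_W)\sim\mathsf{CADD}(\Psi_C)=\mathsf{WADD}(\Psi_C)\sim\frac{|\log\alpha|}{d_1}.$$

*(iv) For fixed $\mu>0$ and $h=\infty$, if (E) holds then, as $\alpha\to0$,*
$$\mathsf{CADD}(\Psi_W)\sim\mathsf{CADD}(\Psi_C)\sim\frac{|\log\alpha|}{d_1}.$$
*If (E) fails, then $\mathsf{CADD}(\Psi_W)=\infty$ for every $\alpha$.*

*Thus, with $\mu$ as in (ii), DE-CuSum is asymptotically optimal for Problems 1 and 2 whenever $0<h<\infty$. With $h=\infty$ it is asymptotically optimal for Problem 1 if and only if (E) holds.*

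*Proof.* Part (i) is Theorem 4.3, and part (ii) follows from Theorem 4.1.

In (iii), and in (iv) under (E), Theorem 4.4 and Lemma 2 show that each displayed delay is at most $\mathbb E_1[\tau_C-1]+O(1)$. By Theorem 4.2(b), this is at most $(1+o(1))|\log\alpha|/d_1$. Theorem 4.2(c) gives the matching lower bound for every policy with $\mathsf{FAR}\le\alpha$, and by (i) these include $\Psi_W$ and $\Psi_C$.

If $h=\infty$ and (E) fails, combine Lemma 2 with the lower bound in (4). ∎

**Remark 2.** In [1, Theorem 5.7], the asymptotics in (iv) are asserted without (E). For a counterexample, take $f_0(x)=\frac12e^{-|x|}$ and $f_1=\mathcal N(0,1)$. Then
$$-Z_1=X_1^2/2-|X_1|+\text{const}.$$
Both divergences are positive and finite, but (E) fails, so the delay is infinite.

The proof of [1, Theorem 5.5] bounds the sleep remaining at the change point by the mean length of a typical sleep. This overlooks that long sleeps are more likely to be in progress, especially given that no alarm has occurred. Condition (E) does hold for the Gaussian mean shifts simulated in [1].

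**Remark 3.** Part (ii) cannot be extended to $h=0$ or $\beta=0$. For finite $h$, formula (1) gives $\mathsf{PDC}(\Psi_W)\ge1/(1+\lceil h/\mu\rceil)$. This is always positive, and it equals $1$ at $h=0$.

### F. Design of the algorithm

For $\beta<1$, both constraints are met by
$$D=\log\frac1\alpha,\qquad\mu=\frac{\beta}{1-\beta}\,c(h).$$
For $h=\infty$, Theorem 4.1 reads $\mathsf{PDC}(\Psi_W)\le\mu/(\mu+d_0)$. This expression is proposed as an approximation in [1], and is shown in [6] to bound the unconditioned duty cycle. It is therefore also an upper bound for the original metric, at every threshold. The simulated values in [1, Table II] agree with this.

## V. Conclusions

For truncated undershoots, the false alarm, duty cycle and delay guarantees of DE-CuSum all follow from formula (1), assuming only positive and finite divergences. Without truncation, optimality in Pollak's sense holds exactly under (E).

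The bounds are explicit. For fixed $0<h<\infty$ and the design above, (3) bounds the extra delay by $O(1/\beta)$. First-order optimality therefore persists when $\beta\to0$, provided $\beta|\log\alpha|\to\infty$. The same critical scale is identified for a related model in [16].

## Appendix

*Proof of Lemma 2.* Throughout, we work under $\mathbb P_\infty$.

Suppose (E) holds. Decreasing $\theta$ if necessary, assume $\theta<1$. Put
$$V_n=e^{\theta|W_n|},\quad a=\max\{\mathbb E[e^{\theta Z_1}],e^{-\theta\mu}\},\quad B=\mathbb E[e^{-\theta Z_1}],\quad\kappa=\frac{B}{1-a}.$$
Jensen's inequality gives $a<1$ and $B\ge1$. If $W_n\ge0$, then $V_{n+1}\le e^{\theta Z_{n+1}}V_n+e^{-\theta Z_{n+1}}$. If $W_n<0$, then $V_{n+1}\le e^{-\theta\mu}V_n+1$. In both cases $\mathbb E[V_{n+1}\mid\mathcal I_n]\le aV_n+B$, that is,
$$\mathbb E[V_{n+1}-\kappa\mid\mathcal I_n]\le a(V_n-\kappa).$$

Let $D\ge D_0:=\theta^{-1}\log\kappa$. Then $V_{n+1}\ge\kappa$ on $\{\tau_W=n+1\}$, so
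$$\mathbb E[V_{n+1}-\kappa;\,\tau_W>n+1]\le\mathbb E[V_{n+1}-\kappa;\,\tau_W>n]\le a\,\mathbb E[V_n-\kappa;\,\tau_W>n].$$
Since $V_0=1\le\kappa$, induction gives $\mathbb E[V_n\mid\tau_W>n]\le\kappa$ for all $n$. By Jensen's inequality, $R_D\le D_0$.

Conversely, suppose $R_D<\infty$ for some $D$. Since $Z_1$ is nonconstant and $\mathbb E[e^{Z_1}]=1$, there is $\delta>0$ with $p=\mathbb P(Z_1>\delta)>0$. Put
$$r=2R_D+1,\qquad \ell=\lceil D/\delta\rceil,\qquad m=\lceil r/\mu\rceil+\ell.$$
Given $\tau_W>n$, Markov's inequality shows that $W_n>-r$ with probability at least $1/2$. In that case sampling resumes after at most $\lceil r/\mu\rceil$ skips. With probability $p^\ell$, the next $\ell$ observed log likelihood ratios all exceed $\delta$, which forces an alarm. Hence
$$\mathbb P(\tau_W>n+m\mid\tau_W>n)\le1-p^\ell/2\quad\text{for all }n,$$
and $\tau_W$ has a finite exponential moment. By (1) with $h=\infty$, we have $\tau_W\ge Z_1^-/\mu$. So (E) holds. ∎

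*Proof of Theorem 4.2.* (a) Use the Shiryaev–Roberts statistic $G_0=0$, $G_n=(1+G_{n-1})e^{Z_n}$. Under $\mathbb P_\infty$, $G_n-n$ is a martingale. By induction, $e^{C_n}\le\max\{1,G_n\}$. Optional stopping gives
$$\mathbb E_\infty[\tau_C]\ge\mathbb E_\infty[G_{\tau_C\wedge n}]\ge e^D\,\mathbb P_\infty(\tau_C\le n).$$
Let $n\to\infty$. If $\tau_C$ is not almost surely finite, the claim is trivial.

(b) A nonnegative starting point can only advance the CuSum alarm, so $\mathsf{WADD}(\Psi_C)\le\mathbb E_1[\tau_C-1]$. Taking $n=1$ gives $\mathsf{CADD}(\Psi_C)\ge\mathbb E_1[\tau_C-1]$, which proves the equalities.

For $b>0$ and $1\le k\le\tau_C$, we have $\sum_{j\le k}\min\{Z_j,b\}\le C_{k-1}+b\le D+b$. For large $b$, Wald's identity at $\tau_C\wedge n$, followed by $n\to\infty$, gives
$$\mathbb E_1[\tau_C]\le\frac{D+b}{\mathbb E_1[\min\{Z_1,b\}]}.$$
Divide by $D$, let $D\to\infty$, and then let $b\to\infty$.

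(c) This is the change of measure argument of [5]. Fix $\varepsilon\in(0,1/2)$. Put $L=|\log\alpha|$ and $m=\lfloor(1-2\varepsilon)L/d_1\rfloor$, with $\alpha$ small enough that $m\ge1$. For a policy with $\mathsf{FAR}\le\alpha$, let $A_n=\{n\le\tau<n+m\}$. Since $\sum_n\mathbb P_\infty(A_n)\le m$ and $\sum_n\mathbb P_\infty(\tau\ge n)\ge1/\alpha$, some $n$ satisfies
$$\mathbb P_\infty(A_n)<2m\alpha\,\mathbb P_\infty(\tau\ge n).$$

Up to time $n+m-1$, the density of $\mathbb P_n$ with respect to $\mathbb P_\infty$ is $e^\Lambda$, where $\Lambda=Z_n+\dots+Z_{n+m-1}$. The event $\{\tau\ge n\}$ is independent of $\Lambda$ and has the same probability under both laws. Splitting $A_n$ according to whether $\Lambda\le(1-\varepsilon)L$ gives
$$\mathbb P_n(A_n\mid\tau\ge n)\le2m\alpha^{\varepsilon}+\mathbb P_1\big(Z_1+\dots+Z_m>(1-\varepsilon)L\big).$$
The right side does not depend on the policy, and it tends to zero as $\alpha\to0$ by the law of large numbers. Thus $\mathsf{CADD}\ge(1-o(1))m$. Let $\varepsilon\to0$. ∎
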